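# Coarse-to-Fine Shape Detection with Many Classes: The Exact Cost Exponent and a Percolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how the mean cost of detecting shapes in clutter grows with the number $N$ of classes when no template match may be missed. Shapes are lattice contours from a fixed family closed under translation and under taking subarcs. Their diameter is large compared with $\log N$ and is at most $N^{o(1)}$. Clutter is a stationary edge field with finite-range dependence. For the worst library, a coarse-to-fine search based on local ORing costs $N^{\rho+o(1)}$ per location. Here $\rho=\max(0,1-1/D)$, and $D$ is a Hausdorff-type dimension of the family in which false positive rate replaces diameter. No testing strategy has a smaller exponent on any nested hierarchy whose depth and test size are $N^{o(1)}$. If templates must be matched exactly, neither does any event-driven monotone network, whatever its size, depth, or sharing of parts. For independent clutter, both models have a sharp transition, also when templates tolerate displaced and missing edges. The cost is bounded in $N$ below a percolation threshold and is a positive power of $N$ above it. In a solvable model of unconstrained shapes we find the exponent in closed form and show that spread edges attain the optimum among monotone networks. The lower bounds concern these two models of computation and not arbitrary algorithms.

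**Index Terms**—Shape detection, multiple classes, coarse-to-fine search, spread edges, percolation, monotone networks, lower bounds.

## 1 INTRODUCTION

Suppose that a vision system knows $N$ shapes and must list their occurrences in a cluttered image. Matching each template at each location costs at least $N$ operations per location. Amit, Geman, and Fan [3] proposed to test many hypotheses together, refining a group only when its test is positive. Their tests are built from *spread edges*, which are local disjunctions of edges, and are designed to miss nothing. They demonstrated this coarse-to-fine (CTF) search on 37 classes and optimized the domain of ORing for a single test.

### 1.1 Many Classes

The purpose of such a design is to scale, and this raises three questions. How fast does its cost grow with $N$? Would another organization of the computation grow more slowly? And how much clutter, or how much spreading, can be tolerated before grouping loses its effect?

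Even the first question is delicate. A test for a group must respond to each member, so larger groups have more false positives. How many more depends on the overlaps among the shapes, and the tests along a branch of the hierarchy are generally dependent.

### 1.2 Competing Procedures

We compare CTF search with two classes of procedures. A *hierarchical design* may use any nested groups, any small circuits as tests, and any adaptive order of testing. A *monotone network* need not be hierarchical at all. It is an arbitrary circuit of ANDs and ORs, which may share parts among classes and locations, and it pays only for the gates that the image causes it to examine. Both may be tailored to the library and to the law of the clutter.

### 1.3 New Results

The first two results concern contours of diameter $m$, with $\log N\ll m\le N^{o(1)}$, and the worst library from a fixed family.

- **A Scaling Law.** For stationary clutter with finite-range dependence, the least cost per location is $N^{\rho+o(1)}$ with $\rho=\max(0,1-1/D)$. CTF search attains it. The lower bound holds for hierarchical designs with depth and test size $N^{o(1)}$ and, when templates are exact, for all monotone networks (Theorem 1).
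- **A Percolation Threshold.** For independent clutter of density $q$, the cost per location is bounded independently of $N$ if $q<q_c$. If $q>q_c$, it is at least $N^{1-\log q/\log q_c-o(1)}$ in both models. Here $q_c$ is the density at which the spread clutter begins to support long contours. Templates may tolerate displaced and missing edges (Theorem 2).
- **Optimality of Spreading.** Consider instead shapes that are arbitrary sets of cells, whose edges are randomly displaced within their cells and randomly dropped, in independent clutter. We compute the exponent explicitly. One OR per cell attains it, and no monotone network of the raw edges improves on it (Theorem 3).

Section 2 reviews earlier work, Section 3 sets up the problem, and Section 4 states the results for contours. The search is constructed in Section 5, and the two lower bounds are proved in Sections 6 and 7. Section 8 treats percolation and Section 9 the solvable model, whose analysis is in the Appendix. Limitations are discussed in Section 10.

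## 2 RELATED WORK

**CTF Search.** Hierarchies of poses were developed in [11] and extended to classes in [3]. The closest optimality theory is that of Blanchard and Geman [7], from whom we take the notion of a testing strategy. They fix the hierarchy, assume independent tests, postulate the relation between cost and power, and optimize the order of testing. We optimize the hierarchy and tests as well, and their joint law is derived from the image model. In exchange, our optimality concerns the exponent and not the exact cost.

**Sharing and Clutter.** Slow growth of the number of shared features with $N$ was observed experimentally in [21]. The savings from part sharing were calculated in [24] under assumptions on the sizes of the dictionaries. Grimson [14] analyzed particular search procedures in clutter. Yuille and Coughlan [23] found a phase transition in the ability of a generic model to detect a road. Our transition is related in spirit, but it concerns the least computation needed for a library.

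**Similarity Search.** Without geometry, indexing is a search for stored sets that nearly lie in a query set. The upper bound in Theorem 3 uses the Chosen Path construction of Christiani and Pagh [9], and we claim no novelty for it. Polynomial lower bounds are known for data-independent filters [1], [4], [5], and for data-dependent hash functions with short descriptions [6]. Section 6 uses the counting idea of [6]. Bounds against data-dependent methods are asked for in [4]. Our network bound allows arbitrary dependence on the library and unlimited memory, at the price of monotonicity.

**Monotone Circuits.** Testing a monotone circuit on minimal positive examples and random negative ones goes back to Razborov [19]; see [20] for independent backgrounds. Charging for activity is related to energy complexity [22]. Our argument combines Occam's razor [8] with the removal of rarely used gates, which resembles cell sampling [18]. Lemma 3 is an analogue, for mean activity, of the additivity of monotone circuit size [12].

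**Percolation and Dimension.** The decomposition of a contour at its last exits from boxes is Hammersley's [15]. Lemma 1 is a finite form of Frostman's lemma [16].

## 3 SHAPE DETECTION

### 3.1 Edges and Contours

Let $\Gamma$ be a finite set of edge types. An image is a binary array $X=(X_\gamma(z))$ indexed by the *sites* $(\gamma,z)\in\Gamma\times\mathbb Z^2$. Distances are in the maximum norm, and $\Lambda(y,L)$ is the box of radius $L$ about $y$. The background law $P$ is translation-invariant. There is a constant $R_0$ such that the data on any two sets of pixels at distance greater than $R_0$ are independent.

A *contour* is a sequence $G=((\gamma_1,z_1),\dots,(\gamma_n,z_n))$ with distinct $z_i$ and $|z_{i+1}-z_i|=1$. Fix a family $\mathcal G$ of contours, closed under translation and under taking subarcs. It may restrict local curvature, for example, or tie the type of an edge to the direction of travel. Let $\mathcal G_L$ consist of the members with $z_1=0$, $|z_n|=L$, and $|z_i|<L$ for $i<n$. We assume that it is nonempty for every $L$. Its members have $O(L^2)$ terms, so $\log|\mathcal G_L|=O(L^2)$.

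Fix domains $V_\gamma$ with $0\in V_\gamma\subset\Lambda(0,s)$, and integers $1\le a\le b$. The spread edges are
$$X^{spr}_\gamma(z)=\max_{z'\in z+V_\gamma}X_\gamma(z').$$
The *template* $T_G(X)$ equals 1 if, among every $b$ consecutive terms of $G$, at least $a$ have their spread edge present. Otherwise it equals 0. Thus $T_G$ is increasing in $X$, and $T_G\le T_{G'}$ for each subarc $G'$ of $G$.

Templates are *exact* if $a=b=1$ and all $V_\gamma=\{0\}$. This includes procedures that see only the spread edges and require all of them, since $X^{spr}$ is itself stationary with finite-range dependence.

### 3.2 Indexing

A *library* is a list $G_1,\dots,G_N\in\mathcal G_m$. Throughout, $N\to\infty$, the objects of Section 3.1 are fixed, and
$$m/\log N\to\infty,\qquad \log m=o(\log N).\tag{1}$$
Let $Z$ be a square of locations. Its size is arbitrary, and all bounds are uniform in it. A *hypothesis* is a pair $(c,z)$ with $c\le N$ and $z\in Z$. Its template depends only on the window $E+z$, where $E=\Gamma\times\Lambda(0,m+s)$ has $d=O(m^2)$ sites.

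A procedure returns an *index* $\mathcal D$ of hypotheses. It is *invariant* if, for every image,
$$T_{G_c+z}(X)=1\ \Longrightarrow\ (c,z)\in\mathcal D .$$
In particular, a shape must be found when it hides the clutter behind it. The *work* is the mean under $P$ of the number of operations plus $|\mathcal D|$. The last term is the charge for passing detections on to a later stage.

### 3.3 Two Models of Computation

**Hierarchical Designs.** Fix $\sigma=\sigma(N)$ with $m^3\le\sigma=N^{o(1)}$. A design is a forest of depth at most $\sigma$ whose nodes carry sets of hypotheses, called *bins*. The bins of the roots are disjoint, and the bins of the children of a node are disjoint subsets of its bin.

Each bin $B$ has a test $T_B$, computed by at most $\sigma$ two-input Boolean gates of any kind. It must satisfy $T_B\ge T_{G_c+z}$ for all $(c,z)\in B$. A strategy performs tests in any order, and may even consult the whole image free of charge in choosing them. The index consists of the hypotheses not excluded by a negative test. Each test performed is charged its number of gates, and at least one.

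**Monotone Networks.** A network is a finite acyclic circuit. Its nodes are edge variables, the constants 0 and 1, and two-input AND and OR gates. One node is designated as the output for each hypothesis. There is no limit on size, depth, or fan-out.

The first input of an AND gate is its *trigger*. An AND gate is examined when its trigger is on, and an OR gate when either input is on. Each examined gate is one operation. Call the probability that a gate is examined its *charge*. It is at least the probability that the gate is on.

Any monotone circuit can be run conditionally on a node $u$: replace each input $x$ by $u\wedge x$, with trigger $u$, and replace the constant 1 by $u$. Nothing in it is then examined unless $u$ is on. A threshold on a count of $j$ features needs $O(j^2)$ gates. The model therefore contains cascades and trees of the tests in [3], as well as AND/OR graphs with shared parts.

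Let $W_{hier}(N)$ and $W_{net}(N)$ be the least work per location of an invariant procedure in the two models, maximized over libraries. We add one unit to each for extracting the edges.

## 4 OVERVIEW OF THE RESULTS

For $B\subset\mathcal G_L$, the smallest false positive rate of a test that misses no member of $B$ is
$$\delta(B)=P\Big(\max_{G\in B}T_G=1\Big).$$
Treating this as the diameter of $B$, define
$$H_L(r)=\min\sum_B\delta(B)^r,\qquad D=\inf\Big\{r>0:\ \liminf_{L\to\infty}L\,H_L(r)=0\Big\},$$
where the minimum is over partitions of $\mathcal G_L$. Note that $H_L(r)$ is nonincreasing in $r$. Put $\rho=0$ if $D\le1$ and $\rho=1-1/D$ otherwise, allowing $D=\infty$.

**Theorem 1.** *In the setting of Section 3:*

*(a) Let $r\ge1$ satisfy $\liminf_L LH_L(r)=0$, as it does if $r>D$. Every library has a CTF search whose index is exactly the set of matched templates and whose work per location is $O(N^{1-1/r})$. This search is both a hierarchical design and a monotone network. Its tree has $O(N\log N)$ nodes and is the same at all locations.*

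*(b) $W_{hier}(N)=N^{\rho+o(1)}$.*

*(c) If templates are exact, then $W_{net}(N)=N^{\rho+o(1)}$.*

Now let the sites be independently occupied with probability $q$. Write $\theta_L(q)=\delta(\mathcal G_L)$ for the probability that some contour from the origin to distance $L$ is matched, and put
$$q_c=\sup\Big\{q\in[0,1]:\ \liminf_{L\to\infty}L\,\theta_L(q)=0\Big\}.$$
This threshold depends on the family and the tolerances, but not on the library. With one edge type, exact templates, and all contours allowed, it is the site percolation threshold of the eight-connected lattice, about $0.407$. That identification follows from the exponential decay of subcritical connections [2], [17].

**Theorem 2.** *Let the background be independent with density $0<q<1$, and let the templates be any of those in Section 3.1. Then $\rho<1$ and $q_c>0$. Moreover:*

*(a) If $q<q_c$, both $W_{hier}(N)$ and $W_{net}(N)$ are bounded.*

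*(b) If $q>q_c$, both are at least $N^{\kappa-o(1)}$, where $\kappa=1-\log q/\log q_c>0$.*

## 5 CTF SEARCH

We prove Theorem 1(a). The upper bounds in (b) and (c) follow by letting $r$ decrease to $\max(1,D)$, or by direct template matching if $D=\infty$. It suffices to describe the search at the origin.

Put $R=2s+R_0$. Choose $L$ and a partition $\mathcal B$ of $\mathcal G_L$ such that
$$8(L+R+1)\sum_{B\in\mathcal B}\delta(B)^r\le\tfrac12 .\tag{2}$$
Neither depends on $N$. Let $k=\lceil2r\log_2N\rceil$. By (1), $k(L+R+1)\le m$ for large $N$.

### 5.1 Coding a Contour

Start a library contour at $y_1=0$. Given $y_i$, the $i$th *piece* is the subarc from $y_i$ to the first later point at distance $L$ from $y_i$. It belongs to $B_i+y_i$ for a unique $B_i\in\mathcal B$. Let $y_{i+1}$ be the point that follows the *last* visit of the contour to $\Lambda(y_i,L+R)$.

Then $|y_{i+1}-y_i|=L+R+1$, so $|y_i|\le(i-1)(L+R+1)$. For $i\le k$, the endpoint of the contour therefore lies outside $\Lambda(y_i,L+R)$, and the construction is well-defined. The $i$th piece avoids $\Lambda(y_j,L+R)$ for every $j<i$.

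The nodes at level $i\le k$ are the words
$$u=((y_1,B_1),\dots,(y_i,B_i))$$
that arise from the library. The bin of $u$ consists of the classes whose code begins with $u$. Below level $k$ we place one leaf for each class, tested by its own template.

### 5.2 Tests

The test at $u$ is the OR of the templates $T_G$ over those $G\in B_i+y_i$ that avoid all the boxes $\Lambda(y_j,L+R)$, $j<i$. It misses no class in the bin, because the $i$th piece of that class is one of these $G$. Its false positive rate is at most $\delta(B_i)$.

This test is an increasing function of a bounded number of sites. It can therefore be written as a conjunction of a bounded number of local ORs, that is, as a check for a list of spread edges whose domains are adapted to $B_i$. These domains may mix edge types.

A test is performed only if those of its ancestors are positive. The resulting index is exactly the set of matched templates. The search is a hierarchical design, and it is a monotone network by the conditional evaluation of Section 3.3.

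### 5.3 Mean Computation

The test at level $j$ reads only pixels in $\Lambda(y_j,L+s)$. Later tests on the same branch read only pixels at distance at least $L+R+1-s$ from $y_j$. These sets are more than $R_0$ apart, so the tests along a branch are independent. The probability that $u$ and all its ancestors are positive is thus at most
$$\pi(u)=\prod_{j\le i}\delta(B_j).$$

There are $8(L+R+1)$ choices for $y_{j+1}$ given $y_j$. By (2), the sum of $\pi(u)^r$ over level $i$ is at most $2^{-i}$. That level has at most $N$ nodes, so Hölder's inequality gives
$$\sum_{u\text{ at level }i}\pi(u)\le N^{1-1/r}\,2^{-i/r}.$$
The number of nodes at level 1 is bounded, as is the number of children of each node above level $k$. Summing over $i$, the first $k$ levels cost $O(N^{1-1/r})$.

Each leaf is reached with probability at most $2^{-k/r}\le N^{-2}$ and costs $O(m^2)$. The leaves and the index therefore contribute $o(1)$. This proves Theorem 1(a). $\square$

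## 6 OTHER HIERARCHIES AND OTHER STRATEGIES

For the lower bounds we may assume $D>1$. Fix $1<r<D$. It is enough to find libraries that need work $N^{1-1/r-o(1)}$ per location.

### 6.1 Shapes That Resist Grouping

For a Boolean function $U$ of the data in $E$, let $B_U=\{G\in\mathcal G_m:T_G\le U\}$.

**Lemma 1.** *There are a probability distribution $\nu$ on $\mathcal G_m$ and a number $1\le A=O(m^3)$ such that, for every $U$,*
$$\nu(B_U)\le A\,P(U=1)^r.\tag{3}$$

**Proof.** Since $r<D$, we have $H_m(r)\ge c/m$ for some $c>0$ and all large $m$. Consider covering $\mathcal G_m$ by subsets $B$ with weights $\delta(B)^r$. A cover can be shrunk to a partition without increasing its weight, so the minimum weight is $H_m(r)$.

For weighted set cover on $n$ points, the minimum is at most $1+\ln n$ times the fractional minimum [10]. The fractional minimum $h$ is therefore at least a constant times $m^{-3}$. By linear programming duality, there are nonnegative masses on $\mathcal G_m$, with total $h$, that give each $B$ mass at most $\delta(B)^r$. Normalize them to obtain $\nu$, and note that $\delta(B_U)\le P(U=1)$. $\square$

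### 6.2 Proof of Theorem 1(b)

For a test $T$, a location $z$, and $x\in\{0,1\}^E$, let $T^z(x)$ be the minimum of $T$ over all images that show $x$ in the window $E+z$. A test reads at most $2\sigma$ sites, and the names of those outside the window do not affect $T^z$. Hence at most $\exp(O(\sigma\log\sigma))$ functions arise in this way. Let $\mathcal U$ be the set of conjunctions of at most $\sigma$ of them, and put
$$K=\lceil\log_2|\mathcal U|\rceil+2=N^{o(1)}.$$

Draw the library independently from $\nu$. If $\nu(B_U)\le1/N$, the probability that $B_U$ contains at least $K$ library entries is at most $\binom NK N^{-K}\le2^{1-K}$. By a union bound and (3), we can fix a library with the following property:
$$U\in\mathcal U\text{ and }B_U\text{ contains at least }K\text{ entries}\ \Longrightarrow\ P(U=1)\ge(AN)^{-1/r}.\tag{4}$$

Take any design for this library. Call a bin *wide at $z$* if it contains at least $K$ hypotheses with location $z$. Call $(c,z)$ *exposed* in an image if every bin that contains it and is wide at $z$ has a positive test, whether or not that test is performed.

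These bins form a chain. If the chain is empty, the hypothesis is always exposed. Otherwise, let $U\in\mathcal U$ be the conjunction of the functions $T_B^z$ along it. The smallest bin of the chain supplies $K$ library entries in $B_U$, since every test in the chain must accept their templates. By (4) and stationarity, $(c,z)$ is exposed with probability at least $(AN)^{-1/r}$.

An exposed hypothesis $(c,z)$ either enters the index or is excluded by a negative test whose bin is not wide at $z$. That test must read a site of $E+z$. Otherwise, filling $E+z$ with edges would show, by invariance, that the test is identically 1.

A test can therefore exclude hypotheses at no more than $2\sigma d$ locations, and fewer than $K$ exposed ones at each. The work is at least
$$\frac{|Z|\,N\,(AN)^{-1/r}}{2\sigma dK}=|Z|\,N^{1-1/r-o(1)}.\qquad\square$$

## 7 MONOTONE NETWORKS

The preceding argument needs tests with short descriptions. A gate deep inside a network may instead depend on the entire library. We show that, in a cheap network, the part that is used often is too small to remember the library. The argument is then carried out at the boundary of that part.

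### 7.1 One Window

**Lemma 2.** *Let $r>1$, $A\ge1$, and $d\le\sqrt N$. Let $\mu$ and $\nu$ be distributions on $\{0,1\}^d$ such that $\nu(U=1)\le A\mu(U=1)^r$ for every increasing Boolean function $U$. Draw $Y_1,\dots,Y_N$ independently from $\nu$. With probability tending to 1, the following holds. Every monotone network with outputs $o_1,\dots,o_N$ such that $o_c(Y_c)=1$ for at least $N/4$ values of $c$ has work under $\mu$ at least*
$$\frac{N^{1-1/r}}{4A\log^2N}.$$

**Proof.** Put $S=\lfloor N/\log^2N\rfloor$ and $\varepsilon=(2AS\log N)^{-1/r}$. For large $N$, the product $\varepsilon S$ is at least the stated bound.

Let $\mathcal F$ be the set of functions obtained as the OR of some of the nodes of a monotone circuit with at most $S$ gates on the $d$ inputs. Then
$$|\mathcal F|\le\big(2(S+d+2)^2\big)^S\,2^{S+d+2}=e^{o(N)}.$$
If $\nu(F=1)\le1/\log N$, the probability that $F(Y_c)=1$ for at least $N/8$ values of $c$ is at most $2^N(\log N)^{-N/8}$. So, with probability tending to 1, this happens for no such $F\in\mathcal F$. Assume that this is the case.

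Suppose a network as in the statement has work less than $\varepsilon S$. Call a node *rare* if it is on with $\mu$-probability less than $\varepsilon$, and *frequent* otherwise. Fewer than $S\le N/8$ of the outputs $o_c$ are frequent. Hence, for at least $N/8$ values of $c$, some rare node is on at $Y_c$.

Keep the gates whose charge is at least $\varepsilon$. There are fewer than $S$ of them, and they include all frequent gates. Replace every wire that leaves a rare node by a wire from the constant 0. This gives a circuit in which each kept gate $g$ computes a function $\tilde g\le g$.

Let $F\in\mathcal F$ be the OR of the rare inputs and of the functions $\tilde g$ for the rare kept gates. Each term is increasing and has $\mu$-probability less than $\varepsilon$. Therefore
$$\nu(F=1)\le(S+d)A\varepsilon^r\le1/\log N .$$

We claim that $F(Y)=1$ whenever some rare node is on at $Y$. Let $g$ be the first such node in a topological order. If $g$ is an input, the claim is clear. It cannot be an OR gate: one of its inputs would be on, hence frequent, and $g$ would be frequent too.

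So $g$ is an AND gate, and both its inputs are on and hence frequent. In particular its trigger is frequent, and $g$ was kept. All earlier rare nodes are off at $Y$, so replacing their wires by 0 changes no value up to and including $g$. Thus $\tilde g(Y)=1$, which proves the claim.

It follows that $F(Y_c)=1$ for at least $N/8$ values of $c$, a contradiction. $\square$

### 7.2 Many Windows

We must also rule out savings from sharing gates among locations. Choose $z_1,\dots,z_J\in Z$ whose windows are more than $R_0$ apart, with $J$ at least a constant times $|Z|/m^2$.

**Lemma 3.** *Let $\mathcal N$ be a monotone network. There are random monotone networks $\mathcal N_1,\dots,\mathcal N_J$, with $\mathcal N_j$ reading only $E+z_j$, whose expected works under $P$ sum to at most the work of $\mathcal N$. The $c$th output of $\mathcal N_j$ is at least the output of $\mathcal N$ for $(c,z_j)$ on the image that is empty outside this window.*

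**Proof.** Let $X^j$ equal the background $X$ on the first $j$ windows and 0 elsewhere. For a gate $g$, let $g^*$ be its trigger if it is an AND gate, and $g$ itself if it is an OR gate. Thus $g$ is examined exactly when $g^*$ is on.

Given $X^{j-1}$, fix all inputs outside window $j$ at their values in $X^{j-1}$. If $g^*(X^{j-1})=1$, then $g^*$ has become identically 1. In that case delete $g$, replacing it by its second input if it is an AND gate and by 1 if it is an OR gate. Retain the outputs for location $z_j$. This is $\mathcal N_j$, and monotonicity gives the assertion about its outputs.

Window $j$ is independent of $X^{j-1}$. The expected charge of $g$ in $\mathcal N_j$ is therefore
$$P\big(g^*(X^{j-1})=0,\ g^*(X^j)=1\big).$$
Since $X^0\le X^1\le\dots\le X^J\le X$, these events are disjoint as $j$ varies, and each implies $g^*(X)=1$. Their probabilities sum to at most the charge of $g$ in $\mathcal N$. Finally, each output is retained for at most one $j$, and it is no larger at $X^j$ than at $X$. $\square$

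### 7.3 Proof of Theorem 1(c)

Draw the library from the distribution in Lemma 1, and let $Y_c$ be the image whose edges are exactly the sites of $G_c$. Since templates are exact, an increasing $U$ satisfies $U(Y_c)=1$ if and only if $G_c\in B_U$. So (3) is the hypothesis of Lemma 2, with $\mu$ the background law on $E$.

Fix a library for which the conclusion of Lemma 2 holds. If $\mathcal N$ is invariant, every realization of every $\mathcal N_j$ reports $c$ on the translate of $Y_c$, for all $c$. By Lemma 3, the work of $\mathcal N$ is at least
$$\frac{J\,N^{1-1/r}}{4A\log^2N}=|Z|\,N^{1-1/r-o(1)}.\qquad\square$$

## 8 PERCOLATION OF SPREAD EDGES

Write $\mu_t$ for independent sites of density $t$. We use the following inequality [13, Theorem 2.38]. If $U$ is increasing and depends on finitely many sites, and $0<t<t'<1$, then
$$\mu_t(U=1)\le\mu_{t'}(U=1)^{\log t/\log t'}.\tag{5}$$

### 8.1 Proof of Theorem 2

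**The Dimension Is Finite.** Partition $\mathcal G_L$ according to the first $L$ terms of a contour. There are at most $(8|\Gamma|)^L$ parts. Divide such an initial arc into $\lfloor L/b\rfloor$ disjoint runs of $b$ terms.

A template fails if all sites read by one run are empty, which has probability at least $(1-q)^{b(2s+1)^2}$. The pixels of a contour are distinct, so each run shares sites with a bounded number of others. A fixed fraction of the runs are therefore independent, and each part has $\delta(B)\le e^{-cL}$ for some $c>0$ and all large $L$. Hence $D\le c^{-1}\log(8|\Gamma|)$ and $\rho<1$.

**Below the Threshold.** The function $\theta_L$ is increasing in $q$, and $H_L(1)\le\theta_L(q)$. If $q<q_c$, Theorem 1(a) therefore applies with $r=1$ and gives bounded work per location.

**Above the Threshold.** Let $q_c<t<q$ and $r=\log t/\log q>1$. By the definition of $q_c$, we have $\theta_L(t)\ge c'/L$ for some $c'>0$ and all large $L$. For any partition of $\mathcal G_L$, (5) and a union bound give
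$$\sum_B\delta(B)^r\ \ge\ \sum_B\mu_t\Big(\max_{G\in B}T_G=1\Big)\ \ge\ \theta_L(t).$$
Thus $D\ge\log t/\log q$. Since $D$ is finite, $q_c$ cannot be 0. Letting $t\downarrow q_c$ gives $\rho\ge\kappa$, and the bound on $W_{hier}$ follows from Theorem 1(b).

For networks, we extract the library from clutter of the lower density $t$. Let $\nu$ be $\mu_t$ on $E$, conditioned on the event that some contour in $\mathcal G_m$ is matched. By (5), every increasing $U$ satisfies
$$\nu(U=1)\le\theta_m(t)^{-1}\mu_q(U=1)^r .$$
Draw $Y_1,\dots,Y_N$ from $\nu$, and let $G_c$ be any contour matched in $Y_c$. An invariant network must report $c$ on $Y_c$, whatever the tolerances of the templates. Lemmas 2 and 3, with $A=O(m)$, give work at least $N^{1-1/r-o(1)}$ per location. Let $t\downarrow q_c$. $\square$

### 8.2 ORing Versus No ORing

Take one edge type, exact templates, and contours with steps $(1,\pm1)$. Then $q_c$ is the threshold of oriented site percolation, numerically about $0.705$.

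Suppose that tests may only be conjunctions of raw edges. A uniformly chosen contour contains $j$ given sites with probability at most $2^{1-j}$, whereas the background contains them with probability $q^j$. So (3) holds for conjunctions, with $A=2$ and $r=\log2/\log(1/q)$. The proof in Section 6.2 then uses no other functions. For $q>1/2$, it shows that such designs need work $N^{1-\log_2(1/q)-o(1)}$ per location on the worst library.

Hence, throughout $1/2<q<q_c$, local ORing reduces the cost from a power of $N$ to a constant. Above $q_c$, the partition into single contours gives $D\le\log2/\log(1/q)$, so
$$1-\frac{\log q}{\log q_c}\ \le\ \rho\ \le\ 1-\log_2(1/q).$$

## 9 A SOLVABLE MODEL

We now drop connectivity, in order to treat random displacements and random missing edges exactly. Consider one window divided into $d$ cells of $\ell$ sites each. A cell represents the strip in which a model edge may fall. A shape $G_c$ is any set of $m=wd$ cells, where $0<w<1$ is fixed and $m$ satisfies (1).

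In a *clean presentation* of $G_c$, each of its cells independently shows, with probability $p$, one edge at a uniformly chosen site. All other sites are empty. The background is independent with density $q$, so the spread edge of a cell, the OR of its sites, is present with probability
$$Q=1-(1-q)^\ell .$$
Let $J_c$ be the number of spread edges present on $G_c$. This is the statistic of the spread test in [3].

**Theorem 3.** *Fix $w,p,q,\ell$ with $pw<Q<p\le1$, and put*
$$\rho^*=\frac{\log\big(Q/(pw)\big)}{\log(1/w)} .$$

*(a) For every library, a monotone network that sees only the spread edges computes the index $\{c:J_c\ge pm\}$ exactly, with work at most $N^{\rho^*+o(1)}$.*

*(b) Draw the shapes independently and uniformly. With probability tending to 1, every monotone network of the raw edges that reports each class with probability at least $1/3$ on its clean presentation has work at least $N^{\rho^*-o(1)}$.*

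For large $N$, the network in (a) meets the requirement in (b), by the central limit theorem. So nothing is gained in the exponent by counting edges within cells, by using narrower or overlapping domains, or by building deeper monotone features. The proof is in the Appendix.

## 10 DISCUSSION

In the settings studied here, the cost of indexing many classes is governed by one number, and a CTF tree with nearly linear memory attains the best exponent. For independent clutter there is also a rule for designing tolerances. Wider spreading and allowance for more missing edges both lower $q_c$. As long as the clutter stays below this threshold, the mean cost is bounded however many classes are added, subject to (1). Beyond it, neither a different hierarchy nor monotone part sharing can keep the worst-case cost from growing as a power of $N$.

The results have limits. The lower bounds for contours concern the worst library, and a particular library may be much easier. They use invariance on all images, including those sparser than the background, and so do not cover thresholds that are raised according to the observed edge density. Some restriction on the computation is unavoidable, since a decision tree of unlimited size can read a window and look up its index. The constant in Theorem 2(a) is not claimed to be small, and we do not address the interpretation stage.

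Two questions remain open. For contours with tolerant templates above $q_c$, we have only placed the exponent of monotone networks between $\kappa$ and $\rho$. We also do not know whether $\rho$ tends to 0 as $q\downarrow q_c$ or jumps at the threshold.

## APPENDIX

We prove Theorem 3.

### A.1 Upper Bound

Let $k=\lceil\log N/\log(1/w)\rceil$ and $\beta=1/\lceil pm\rceil$. Following [9], grow a random tree of depth $k$ in which each node receives, for each of the $d$ cells, a child labeled by that cell, independently with probability $\beta$. A node is on if the spread edges of all labels on its path are present. It is computed by an AND gate triggered by its parent. Attach a node of depth $k$ to class $c$ if all those labels belong to $G_c$.

Fix a set of $\lceil pm\rceil$ cells. The nodes whose labels all lie in it form a branching process with offspring mean 1 and variance at most 1. Generation $k$ has mean 1 and second moment at most $k+1$, so it is nonempty with probability at least $1/(k+1)$.

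Use $(k+1)(d+2)$ independent trees. With probability at least $1-2^de^{-d-2}>1/2$, every such set of cells contains all labels of some path of length $k$. In that event, $J_c\ge pm$ implies that some node attached to $c$ is on.

For each $c$, combine the attached nodes by a balanced binary tree of OR gates, of depth $N^{o(1)}$. Conditionally on its result, check $J_c\ge pm$ with $O(m^2)$ gates. In the event just described, this computes the required index on every image.

For a set of $n$ cells and $i\le k$, the sum of $Q^{\#\text{distinct labels}}$ over all label sequences of length $i$ is at most
$$(nQ+k)^i\le(nQ)^i\,e^{k^2/(nQ)}.$$
For $n\ge m$, the last factor is $N^{o(1)}$ by (1).

Now average over the trees and the background. Taking $n=d$, each tree has at most $(Q/(pw))^iN^{o(1)}$ nodes on at depth $i$. Each node has at most $1/(pw)$ children on average. Taking $n=m$, the number of attached nodes that are on, summed over classes, is at most
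$$N(Q/p)^kN^{o(1)}\le\big(Q/(pw)\big)^kN^{o(1)}=N^{\rho^*+o(1)}$$
per tree. The number of trees and the cost of the spread edges are $N^{o(1)}$. The expected work is therefore at most $N^{\rho^*+o(1)}$. By Markov's inequality, some choice of trees is correct and has at most twice this work. $\square$

### A.2 Lower Bound

Choose a random *mask* $M$ as follows. Independently in each cell, select one site uniformly, and declare the cell visible with probability $p$. For $y\in\{0,1\}^d$, let $X(M,y)$ equal $y_j$ at the selected site of each visible cell $j$, and 0 at all other sites. Substituting this image into a network $\mathcal N$ gives a monotone network $\mathcal N_M$ on the $d$ inputs $y$.

If $y$ is the indicator $Y_c$ of $G_c$, then $X(M,y)$ is a clean presentation. So $\mathcal N_M$ reports $c$ on $Y_c$ for an expected fraction of at least $1/3$ of the classes. With probability at least $1/9$ over $M$, this fraction is at least $1/4$.

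If instead $y$ has law $\mu_{Q/p}$, then each cell of $X(M,y)$ independently contains one uniformly placed edge with probability $Q$, and is otherwise empty. The same law results from taking the background and keeping one uniformly chosen edge in each nonempty cell. Deleting edges cannot increase the number of examined gates or the size of the index. Hence the work of $\mathcal N$ is at least the expected work of $\mathcal N_M$ under $\mu_{Q/p}$.

Let $\nu$ be the uniform law on sets of $m$ cells. Under $\mu_w$, at least $m$ cells are chosen with probability at least $1/3$ for large $m$, and a uniform subset of $m$ of them then has law $\nu$. For increasing $U$, this and (5) give
$$\nu(U=1)\le3\mu_w(U=1)\le3\mu_{Q/p}(U=1)^r,\qquad r=\frac{\log w}{\log(Q/p)}>1 .$$
The conclusion of Lemma 2 holds for all networks on $d$ inputs simultaneously, so it covers every $\mathcal N$ and every mask. With probability tending to 1 over the library, the work of $\mathcal N$ is therefore at least
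$$\frac19\cdot\frac{N^{1-1/r}}{12\log^2N},$$
and $1-1/r=\rho^*$. $\square$
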